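# OPTIMAL FILTERING OF DISCRETE NEURAL-NETWORK LANDSCAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search over the inputs of a trained network can often be improved by first searching a filtered version of its output. Filtered Local Search (FLS) does this with one application of the random-walk matrix $P$ of the exchange neighborhood. In this paper, we ask how much filtering can achieve if the filter may be redesigned before every move, with full knowledge of the landscape. We answer this exactly for infinite-width networks trained on Gaussian targets over the $k$-subsets of $n$ items, with $(\log n)^6\le k=o(n)$. Let $a_r$ be the share of variance at spectral level $r$. With $O(k)$ moves and filters of bounded gain, the best attainable fraction of the optimal improvement is asymptotically
$$Q_*=\int_0^1\Big(\sum_{r\ge1} r\,a_r\,q^{2r-2}\Big)^{1/2}dq .$$
A schedule that does not depend on the network attains it: make one move for each of $P^{T-1},\dots,P,I$. Any schedule with $m$ distinct filters, including ordinary local search and FLS, falls short by at least $c/m^2$.

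## 1 INTRODUCTION

A trained network often serves as the objective of a discrete decision problem, for example in facility location (Patel et al., 2022) and protein design (Gelman et al., 2021). Local search suits such objectives, and smoothing them can improve its results (Whitley & Chen, 2012; Kirjner et al., 2024). Anonymous (2027) shows that wide networks on $k$-subsets concentrate on the low spectral levels of the exchange walk. That work proposes FLS, which searches $Pf$ before searching $f$, reports empirical gains, and suggests trying other filters. It gives no guarantee on the solutions that filtering produces.

Searching a modified objective has a long history. Graduated optimization removes smoothing in stages (Blake & Zisserman, 1987; Piela et al., 1989), with guarantees under local convexity assumptions (Hazan et al., 2016). Non-oblivious local search reweights the terms of the objective (Khanna et al., 1998; Filmus & Ward, 2014). Subag (2021) optimizes spherical spin glasses by moving outward from the origin.

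The closest exact results concern large submatrices of a Gaussian matrix. Gamarnik & Li (2018) show that, for fixed submatrix size, an alternating local search reaches a fraction $1/\sqrt2$ of the optimum. They also give a better incremental construction, which Hegade & Kızıldağ (2025) extend to tensors. These landscapes have essentially one spectral level, so a filter only rescales them.

Neural-network landscapes have many levels, and the choice of filter matters. We study this choice as a control problem and ask for the best solution that any sequence of filters can reach.

### 1.1 Contributions

**The Limit of Spectral Filtering.** Theorem 1 bounds the quality of a filtered search in terms of the filters it uses. The bound holds simultaneously for all schedules, so it covers filters tuned to the realized network. It never exceeds $Q_*$.

**Iterated Filtered Local Search.** Theorem 2 shows that decreasing powers of $P$ attain $Q_*$ from every start. Corollary 1 shows that no bounded number of filters does so, and identifies $(I-P)^{-1}$ as the best single nonnegative filter. The advantage over FLS can be an arbitrarily large factor.

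**Scope.** The results are asymptotic and concern sparse selection, with inputs scaled to unit norm. They do not give the constant at balanced densities such as $k=n/2$. The upper bound allows $Bk$ moves for any fixed $B$.

## 2 PRELIMINARIES

We introduce the feasible set, the network, and the searches to be compared. Throughout,
$$(\log n)^6\le k=o(n),\qquad \tau=\sqrt{2\log(n/k)} .$$
Positive constants $c,C$ do not depend on $n$ or $k$. "With high probability" means with probability tending to one. The Euclidean norm is $|\cdot|$.

### 2.1 Feasible Set and Spectral Levels

Let $\mathcal X$ be the family of $k$-subsets of $[n]$. Two sets are neighbors if they differ by one exchange. Functions on $\mathcal X$ carry the norm $\|\cdot\|$ of the uniform distribution, and $\bar f$ is the mean of $f$. The random-walk matrix $P$ has eigenspaces $\mathcal E_0,\dots,\mathcal E_k$, called levels, with projections $\Pi_r$. Their eigenvalues and dimensions are
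$$\lambda_r=1-\frac{r(n-r+1)}{k(n-k)},\qquad d_r=\binom nr-\binom n{r-1}.$$

An array $H$ indexed by $r$-sets is *harmonic* if $\sum_{i\notin S}H_{S\cup i}=0$ for every $(r-1)$-set $S$. Let $\pi$ be the orthogonal projection onto harmonic arrays, and put
$$UH(x)=\binom kr^{-1/2}\sum_{S\subseteq x}H_S .$$
We use the following classical facts (Delsarte, 1973; Filmus & Mossel, 2019). The map $U$ sends harmonic arrays bijectively onto $\mathcal E_r$, and their orthogonal complement into lower levels. For harmonic $H$,
$$\|UH\|^2=\frac{\nu_r}{d_r}|H|^2,\qquad \nu_r=\frac{n-2r+1}{n-r+1}\prod_{i=0}^{r-1}\frac{n-k-i}{n-r-i}\in\big[(1-2k/n)^{r+1},1\big]. \tag{1}$$

A centered Gaussian function $F$ is *isotropic* if its law is invariant under permutations of $[n]$. Its components $\Pi_rF$ are then independent. Each has the law of $\sqrt{b_r/\nu_r}\,U\pi J$, where $J$ is a standard Gaussian array and $b_r=\mathbb E\|\Pi_rF\|^2$. We call the $b_r$ the *level weights* of $F$, or of its covariance.

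### 2.2 Neural-Network Model and Training Data

We take the multilayer perceptron of Anonymous (2027), with fixed depth, bias scale $\beta>0$, and GELU or erf activation. We divide the input by $\sqrt k$ instead of $\sqrt n$, since otherwise the initial network becomes linear when $k=o(n)$. At infinite width, the initial output $f_0$ is isotropic Gaussian with covariance $\Sigma$, and the neural tangent kernel satisfies $\Theta\succeq\Sigma$. Their level weights are denoted by $b_r^0$ and $\theta_r$, respectively.

The target $F$ is an independent isotropic Gaussian function with level weights $b_r\le C\theta_r$. Examples are a random teacher network of the same architecture, or an isotropic Gaussian polynomial of bounded degree and variance.

Fix a noninteger $\alpha>1$ and let $\ell=\lfloor\alpha\rfloor$. We draw $N=\lfloor n^\alpha\rfloor$ independent uniform inputs $z_1,\dots,z_N$, which are distinct with high probability. Gradient flow on the squared loss converges to (Jacot et al., 2018; Lee et al., 2020)
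$$f=f_0+\sum_{t=1}^N\gamma_t\,\Theta(\cdot,z_t),\qquad \gamma=K^{-1}\big(F(z_t)-f_0(z_t)\big)_{t\le N},\qquad K_{st}=\Theta(z_s,z_t). \tag{2}$$

The *trained spectrum* is $a_r=b_r$ for $1\le r\le\ell$ and $a_r=b_r^0$ for $r>\ell$. Its sum lies between two positive constants by Lemma 3 in the appendix. We rescale outputs so that $\sum_{r\ge1}a_r=1$.

Since $f$ and $-f$ have the same law, we maximize. The quality of a solution is
$$Q(x)=\frac{f(x)-\bar f}{\max f-\bar f}.$$

### 2.3 Filters and Filtered Moves

A *filter* is an operator $\varphi=\sum_r\varphi_r\Pi_r$, that is, a real function of $P$. Its *gain* is
$$\max_{r\ge1}|\varphi_r|\Big/\Big(\sum_{r\ge1}a_r\varphi_r^2\Big)^{1/2}.$$
Bounded gain means that the filter, scaled to have largest multiplier one, keeps a constant share of the variance. Every low-pass filter, meaning $|\varphi_r|\le|\varphi_1|$ for $r\ge1$, has gain at most $a_1^{-1/2}$. Band-pass filters and negative multipliers are also allowed.

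A *filtered move* from $x$ chooses any filter $\varphi$ and any item $j\in x$. It replaces $j$ by an item $i\notin x$ that maximizes $\varphi f(x-j+i)$. Every best-improvement move on $\varphi f$ has this form. Ordinary local search uses only $I$, and FLS uses $P$ and then $I$.

## 3 THE LIMIT OF SPECTRAL FILTERING

Section 3.1 describes the trained output through independent interactions. Section 3.2 finds what a single move gains. Section 3.3 bounds how much of that gain can survive to the end of the search.

### 3.1 Interactions of the Trained Network

Write $f=\bar f+\sum_{r\ge1}UH^{(r)}$ with harmonic $H^{(r)}$. A vector indexed by $r$-sets is *local* if the sets in its support cover at most $\sqrt{nk}$ items. A random array $E$ is *$\varepsilon$-bounded* on an event $\Omega$ if, for every fixed local $v$,
$$\Pr\big(\Omega\text{ and }|\langle E,v\rangle|>\varepsilon|v|\sqrt L\big)\le6e^{-L}\qquad\text{for }k\log(n/k)\le L\le k\log^2n .$$
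A standard Gaussian array is $\sqrt2$-bounded.

**Lemma 1.** *There are independent standard Gaussian arrays $J^{(r)}$ and an event $\Omega$ of probability $1-o(1)$ such that each*
$$E^{(r)}=H^{(r)}-\sqrt{a_r}\,J^{(r)}$$
*is $\varepsilon_r$-bounded on $\Omega$, where $\sum_r r\varepsilon_r\to0$.*

Thus training copies the first $\ell$ levels from the target and leaves the others almost as initialized. Mean-square statements of this kind are known on the sphere (Ghorbani et al., 2021). We need exponential tails because a search visits atypical inputs. The proof is in Appendix A.2.

### 3.2 The Best Move Under a Filter

For a $(k-1)$-set $A$, an item $i\notin A$, and an array $H$ on $r$-sets, let
$$\partial_iH(A)=\binom{k-1}{r-1}^{-1/2}\sum_{S\subseteq A,\ |S|=r-1}H_{S\cup i}.$$
For a filter $\varphi$, define
$$s(\varphi)=\Big(\sum_{r\ge1}ra_r\varphi_r^2\Big)^{1/2},\qquad u_r(\varphi)=\frac{\varphi_r\sqrt{ra_r}}{s(\varphi)},\qquad Y_i^\varphi(A)=\sum_{r\ge1}\frac{\varphi_r\sqrt r}{s(\varphi)}\,\partial_iH^{(r)}(A).$$
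The vector $u(\varphi)$ has unit length. The score $\varphi f(A\cup i)$ equals $s(\varphi)Y_i^\varphi(A)/\sqrt k$ plus a term that does not depend on $i$.

**Lemma 2.** *Fix $\Gamma$. With high probability, the following statements hold.*

*(i) $\max f-\bar f=(1+o(1))\tau\sqrt k$.*

*(ii) Uniformly over $x\in\mathcal X$, $j\in x$, and filters of gain at most $\Gamma$, the numbers $Y_i^\varphi(x-j)$ with $i\notin x$ have maximum at least $(1-o(1))\tau$ and average $o(\tau)$.*

The proof is in Appendix A.3. Averaging part (ii) over $j$ gives
$$\max_{y\sim x}\varphi f(y)-P\varphi f(x)\ge(1-o(1))\,\frac{\tau\,s(\varphi)}{\sqrt k}. \tag{3}$$

### 3.3 An Upper Bound for Every Schedule

Define the curve $w(q)=(\sqrt{ra_r}\,q^{r-1})_{r\ge1}$, so that $Q_*=\int_0^1|w(q)|\,dq$. For a finite set $\Phi$ of filters, put
$$M_\Phi(q)=\max\Big\{0,\ \max_{\varphi\in\Phi,\ 0\le q'\le q}\langle u(\varphi),w(q')\rangle\Big\}.$$

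**Theorem 1.** *Fix $B$ and $\Gamma$, and choose $x_0$ independently of the network, target, and data. With high probability, every sequence of at most $Bk$ filtered moves from $x_0$, with filters of gain at most $\Gamma$, ends at a point $x$ with*
$$Q(x)\le\int_0^1M_\Phi(q)\,dq+o(1)\le Q_*+o(1),$$
*where $\Phi$ is the set of filters used.*

Intuitively, a new item is selected for one linear statistic of its interactions with the current solution. This uses up all the freedom in choosing the item, so its other statistics are typical. Suppose that a fraction $q$ of the final solution is older than this item. Then at most a fraction $q^{r-1}$ of its favorable level-$r$ interactions survive. The filter best matched to these survivors has $\varphi_r\propto q^r$, which is approximately $P^t$ with $t=k\log(1/q)$. The proof is in Appendix A.4.

The budget covers any fixed number of phases of approximate local search, in which a phase ends once no move gains a fraction $\delta/k$ of the range of its objective. Such a phase makes at most $k/\delta$ moves. We do not show that exact convergence fits within the budget.

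## 4 ITERATED FILTERED LOCAL SEARCH

The preceding discussion suggests using every power of $P$. *Iterated FLS* has phases $t=T-1,\dots,0$. Phase $t$ performs one or more best-improvement steps on $P^tf$, where a step stays put if no neighbor is better. With $T=2$ and both phases run to convergence, it is FLS.

**Theorem 2.** *Fix $B\ge1$ and let $T\ge Bk$. With high probability, every run of Iterated FLS, from every start, returns a point $x$ with*
$$Q(x)\ge Q_*-Ce^{-B}-o(1),$$
*where $C$ does not depend on $B$.*

The proof, in Appendix A.5, applies the method of conditional expectations (Erdős & Selfridge, 1973) to the exchange walk. With $T=\lceil Bk\rceil$ and one step per phase, the method belongs to the class in Theorem 1. Hence $Q_*$ is the exact limit for that class as $B$ grows. The scores $P^tf(y)$ can be estimated by sampling $t$-step walks from $y$.

**Corollary 1.** *In the setting of Theorem 1, the following hold with high probability.*

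*(i) Schedules that use only powers $P^t$ with $t=o(k)$, including FLS, have $Q\le(\sum_r ra_r)^{-1/2}+o(1)$.*

*(ii) A single filter with nonnegative multipliers has $Q\le(\sum_r a_r/r)^{1/2}+o(1)$. For every $\delta>0$, best-improvement search on $(I-P)^{-1}(f-\bar f)$ comes within $\delta+o(1)$ of this value in $O(k/\delta)$ moves.*

*(iii) Schedules with at most $m$ distinct filters have $Q\le Q_*-c/m^2+o(1)$.*

The proof is in Appendix A.6.

For example, take a target with equal weight on levels $1$ and $p$, and let $\alpha$ be large so that the remaining weight is negligible. For $p=2$, the bound in (i) is about $0.816$, the value in (ii) is about $0.866$, and $Q_*$ is about $0.899$. As $p$ grows, the bound in (i) tends to zero, while $Q_*\ge\sqrt{a_1}\approx0.707$.

Part (i) is compatible with the gains that Anonymous (2027) observes for FLS. The controlled experiments there have $k\le7$, so one application of $P$ is already a sizable fraction of $k$ applications.

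## 5 CONCLUSION

We determined how much spectral filtering can help a local search with $O(k)$ moves on trained networks over sparse subsets. Repeated neighborhood averaging, removed one step at a time, is optimal even against filters tuned to the realized landscape. The corresponding limit remains open for balanced cardinalities and for much longer searches.

## A OMITTED PROOFS

### A.1 Auxiliary Lemmas

We begin with the level weights of the two kernels.

**Lemma 3.** *We have $b_r^0\le\theta_r\le Ce^{-cr}$. For each fixed $r$, the weight $b_r^0$ is bounded away from zero.*

*Proof.* For GELU and erf, the second derivative of the activation $\sigma$ is a combination of derivatives of a Gaussian density. The $i$th Hermite coefficient of $\sigma(\sqrt v\,\cdot)$ is $v^{i/2}\,\mathbb E\sigma^{(i)}(\sqrt vZ)/\sqrt{i!}$. The expectation is a combination of derivatives at zero of a Gaussian density of variance greater than $v$. Hence these coefficients, and those of $\sigma'$, decay exponentially.

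Each layer therefore acts on correlations by a power series that fixes $1$, has nonnegative coefficients, and has radius of convergence greater than one. It follows that $\Sigma$ and $\Theta$ are fixed power series in $\omega=|x\cap y|/k$ with radius greater than one. All their coefficients are positive, because $\sigma$ is not a polynomial and $\beta>0$.

The kernel $\omega^i$ is positive semidefinite, has unit diagonal, and lives on levels at most $i$. This gives the upper bound. Expanding $|x\cap y|^r$ in falling factorials gives $\omega^r\succeq r!\,k^{-r}\binom{|x\cap y|}r$. The latter kernel has level-$r$ weight $r!\,k^{-r}\binom kr\nu_r\to1$, which gives the lower bound. ∎

In particular, $a_r\le Ce^{-cr}$ and $a_{\ell+1},a_{\ell+2}\ge c$.

*Uniform bounds.* Let $E$ be $\varepsilon$-bounded, and fix a family of at most $e^{L/2}$ local vectors, with $L$ in the allowed range. On $\Omega$, except with probability $6e^{-L/2}\le6e^{-k}$,
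$$|\langle E,v\rangle|\le\varepsilon|v|\sqrt L\quad\text{for all }v\text{ in the family}. \tag{4}$$
We may apply this simultaneously to polynomially many (in $k$) arrays and families.

*Nets of filters.* A filter of gain at most $\Gamma$ has $|\varphi_r|\le\Gamma s(\varphi)$, so $|u_r(\varphi)|\le Ce^{-cr}$. For each $\delta>0$, the vectors $u(\varphi)$ therefore contain a $\delta$-net $\mathcal U_\delta$ for the norm $\sum_r\sqrt r\,|u_r|$, of size bounded independently of $n$.

The next lemma lets us ignore the order of moves within short windows. For a walk $x_0,x_1,\dots$, let $A_t=x_t\cap x_{t+1}$, and let $i_t$ be the entering item. Call $t$ *fresh* if $i_t\notin x_0\cup\dots\cup x_t$. Write $t(h)=h\lfloor t/h\rfloor$.

**Lemma 4.** *Fix $B$, and let $E$ be an $\varepsilon$-bounded array on $r$-sets. On $\Omega$, except with probability $O(ke^{-k})$, every walk of at most $Bk$ moves and every power of two $h\le k$ satisfy*
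$$\sum_{t\text{ fresh}}\big|\partial_{i_t}E(A_t)-\partial_{i_t}E(A_{t(h)})\big|\le C\varepsilon\sqrt r\,k\tau\,(h/k)^{1/4},\qquad \sum_{t\text{ fresh}}\big|\partial_{i_t}E(A_t)\big|\le C\varepsilon\sqrt r\,k\tau .$$

*Proof.* If $t$ is fresh and $t'\le t$, then in every set that appears in $\partial_{i_t}E(A_{t'})$, the item first seen latest is $i_t$. Hence such functionals have disjoint supports for different fresh $t$.

For arbitrary signs, consider
$$\sum_{t\text{ fresh}}\pm\big(\partial_{i_t}E(A_{t(h)})-\partial_{i_t}E(A_{t(2h)})\big).$$
The two sets in each term differ by at most $h$ exchanges, so the term has squared norm at most $2(r-1)h/(k-1)\le2rh/k$. The whole functional is local and has squared norm at most $2Brh$.

It is determined by the signs, by $A_0$, and by three sets of size at most $h$ for each window of $h$ moves: the items gained, the items lost, and the fresh items. There are thus at most $\exp(Ck\log(en/h))$ such functionals. By (4), all of them are at most
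$$C\varepsilon\sqrt{rhk\log(en/h)}\le C\varepsilon\sqrt r\,k\tau\,(h/k)^{1/4}.$$
Summing over the scales $1,2,\dots,h/2$ proves the first bound.

For the second, take $h\in(k/2,k]$ and apply (4) to $\sum_{t\text{ fresh}}\pm\partial_{i_t}E(A_{t(h)})$, whose squared norm is at most $Bk$. Then add the first bound. ∎

### A.2 Proof of Lemma 1

Let $G=\sum_{r\le\ell}\Pi_rF+\sum_{r>\ell}\Pi_rf_0$. After enlarging the probability space, its arrays are $\sqrt{a_r/\nu_r}\,\pi J^{(r)}$, with independent standard Gaussian $J^{(r)}$. Thus
$$E^{(r)}=\big(\sqrt{a_r/\nu_r}\,\pi-\sqrt{a_r}\,I\big)J^{(r)}+R^{(r)}, \tag{5}$$
where $R^{(r)}$ is the harmonic array of $\Pi_r(f-G)$. We show that one can take $\varepsilon_r\le Ce^{-cr}$ for all $r$, and $\varepsilon_r\to0$ for each fixed $r$. Dominated convergence then proves the lemma.

**The harmonic projection.** The operator in (5) has norm at most $Ce^{-cr}$, by (1) and Lemma 3. Let $(Dv)_S=\sum_{i\notin S}v_{S\cup i}$. Then $\pi$ projects onto $\ker D$, and the commutation relation for subset inclusion gives $DD^\top\succeq(n-2r+2)I$. For local $v$, Cauchy–Schwarz gives
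$$|v-\pi v|^2\le\frac{|Dv|^2}{n-2r+2}\le\frac{r\sqrt{nk}}{n-2r+2}\,|v|^2 .$$
For fixed $r$, this is $o(|v|^2)$ and $\nu_r\to1$. The Gaussian tail bound handles the first term of (5), with failure probability $2e^{-L}$.

**The training inputs.** We use the matrix Chernoff bounds (Tropp, 2012). If a sum of independent positive semidefinite $d\times d$ matrices of norm at most one has mean $\mu I$, then
$$\Pr(\lambda_{\min}\le\mu/2)\le de^{-\mu/8},\qquad \Pr(\lambda_{\max}\ge y)\le d(e\mu/y)^y\quad(y\ge\mu). \tag{6}$$

Let $\Psi_r(z)=\binom kr^{-1/2}\pi(\mathbf 1\{S\subseteq z\})_S$. Then $|\Psi_r(z)|^2=\nu_r$ and $\mathbb E\,\Psi_r(z)\Psi_r(z)^\top=(\nu_r/d_r)\pi$ for uniform $z$. The level-$r$ part of $\Theta(x,z)$ is $(\theta_r/\nu_r)\langle\Psi_r(x),\Psi_r(z)\rangle$.

Let $K_>$ be the part of $K$ from levels above $\ell$, and fix an integer $r_0>2\alpha$. The levels above $r_0$ contribute a constant diagonal in $[c,C]$. Their off-diagonal part has expected squared Frobenius norm at most $N^2\sum_{r>r_0}\theta_r^2/d_r=o(1)$. For $\ell<r\le r_0$ we have $N/d_r\le n^{-c}$, so (6) with a large constant $y$ bounds the contribution of level $r$. Hence, with high probability,
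$$cI\preceq K_>\preceq CI. \tag{7}$$

Let $V$ be the matrix of values at the training inputs of an orthonormal eigenbasis of levels $0,\dots,\ell$. Each row has squared norm $\binom n\ell$, so (6) gives $V^\top V\succeq(N/2)I$ with high probability.

Given the inputs, $\gamma$ is centered Gaussian. Since $\operatorname{Cov}(F-f_0)\preceq C\Theta$, its covariance is at most $CK^{-1}$, which is at most $CI$ under (7). Let $\Omega$ be the event that (7) holds, that $V^\top V\succeq(N/2)I$, and that $\max_t|\gamma_t|\le C\sqrt{\log n}$. It has probability $1-o(1)$. The covariances below are conditional on the inputs.

**Levels $r\le\ell$.** By (2),
$$\operatorname{Cov}(f-F)\preceq C\big(\Theta-\Theta(\cdot,z)K^{-1}\Theta(z,\cdot)\big).$$
Write $K=V\Lambda V^\top+K_>$, where $\Lambda$ is diagonal with entries $\theta_r/d_r$. In the chosen basis, the low-level block of the bracket is
$$\Lambda-\Lambda V^\top K^{-1}V\Lambda=(\Lambda^{-1}+V^\top K_>^{-1}V)^{-1}\preceq(C/N)I .$$
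By (1), $R^{(r)}$ is Gaussian with covariance at most $Cd_r/(N\nu_r)=o(1)$ times the identity.

**Levels $r>\ell$.** Here $R^{(r)}=(\theta_r/\nu_r)\sum_t\gamma_t\Psi_r(z_t)$. Since $\operatorname{Cov}(f-f_0)\preceq C\Theta$, its covariance is at most $C(\theta_r/\nu_r)I$. This gives the exponential bound.

Now fix $r>\ell$, so that $r\ge2$, and let constants depend on $r$. Fix a unit vector $v$ and put $X_t=\langle\Psi_r(z_t),v\rangle$. These variables are independent, with $\mathbb EX_t^2\le1/d_r$. On $\Omega$, (7) gives $\sum_tX_t^2\le C$. We split $\sum_t\gamma_tX_t$ according to whether $|X_t|$ exceeds $\eta=1/(\sqrt k\log n)$.

We first bound the probability of a large term. The polynomial $p(z)=\sum_S(\pi v)_S\prod_{i\in S}z_i$ satisfies $\sum_i\partial p/\partial z_i=0$. It is therefore unchanged when $k/n$ is subtracted from every coordinate. For independent Bernoulli$(k/n)$ coordinates, the centered variables are dominated in convex order by random signs. Bonami's (1970) inequality then gives $\mathbb E|p|^q\le q^{rq/2}$ for $q\ge2$.

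Conditioning on exactly $k$ ones costs a factor of at most $n+1$. Moreover, $\eta\binom kr^{1/2}\ge c(\log n)^{3r-4}\ge c(\log n)^r$. Markov's inequality, with $q$ a small multiple of $\log^2n$, yields
$$\Pr(|X_t|>\eta)\le e^{-c\log^2n}.$$
So, except with probability $e^{-L}$, there are at most $CL/\log^2n$ large terms. On $\Omega$, Cauchy–Schwarz bounds their total by $C\sqrt{L/\log n}$.

For the small terms, apply the scalar case of (6) to $\eta^{-2}X_t^2\mathbf 1\{|X_t|\le\eta\}$. Since $N/d_r\le n^{-c}$,
$$\Pr\Big(\sum_{|X_t|\le\eta}X_t^2>(\log n)^{-1/2}\Big)\le\exp\big(-ck\log^{5/2}n\big)\le e^{-L}.$$
Otherwise their total is conditionally Gaussian with variance at most $C(\log n)^{-1/2}$. Altogether, $|\langle R^{(r)},v\rangle|\le C(\log n)^{-1/4}\sqrt L$ on $\Omega$, except with probability $4e^{-L}$. ∎

### A.3 Proof of Lemma 2

We use the following estimate twice. Fix $0<\delta<1$. Among $n-k$ independent standard Gaussians, the expected number above $(1-\delta)\tau$ is at least $ke^{\delta\tau^2/2}$ for large $n$. Hence
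$$\Pr\big(\text{fewer than }k\text{ of them exceed }(1-\delta)\tau\big)\le\exp\big(-ke^{\delta\tau^2/2}/8\big). \tag{8}$$

**Part (i).** Put $g=\sum_r\sqrt{a_r}\,UJ^{(r)}$. Since $\log|\mathcal X|\le k\tau^2/2+k$, Equation (4) gives
$$\max_x|f(x)-\bar f-g(x)|=o(\tau\sqrt k),\qquad \sum_r\max_x|UH^{(r)}(x)|\le C\tau\sqrt k. \tag{9}$$
The function $g$ has unit variance, so a union bound gives $\max g\le(1+o(1))\tau\sqrt k$.

The covariance of $g$ is $\sum_ra_r\binom{|x\cap y|}r/\binom kr\le|x\cap y|/k$. By Slepian's inequality, $\max g$ stochastically dominates $k^{-1/2}$ times the sum of the $k$ largest of $n$ independent standard Gaussians. The matching lower bound now follows from (8).

**Part (ii).** Let $A=x-j$ and $Z_i^u(A)=\sum_ru_r\,\partial_iJ^{(r)}(A)$. Then
$$\big|Y_i^\varphi(A)-Z_i^{u(\varphi)}(A)\big|\le\Gamma\sum_r\sqrt r\,|\partial_iE^{(r)}(A)|. \tag{10}$$
For a fixed unit vector $u$, the variables $Z_i^u(A)$ with $i\notin x$ are independent standard Gaussians. Apply (8) with a union bound. For every $x$, $j$, and $u\in\mathcal U_\delta$, there is a set $\mathcal I$ of $k$ items outside $x$ on which $Z_i^u(A)\ge(1-\delta)\tau$.

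Equation (4), applied to signed sums, gives for all disjoint $A$ and $\mathcal I$ of these sizes
$$\sum_{i\in\mathcal I}|\partial_iJ^{(r)}(A)|\le Ck\tau,\qquad\sum_{i\in\mathcal I}|\partial_iE^{(r)}(A)|\le C\varepsilon_rk\tau .$$
Choose $u\in\mathcal U_\delta$ within $\delta$ of $u(\varphi)$. By (10), the average of $Y_i^\varphi(A)$ over $\mathcal I$ is at least $(1-C\delta-o(1))\tau$. Since $\delta$ is arbitrary, this proves the bound on the maximum.

For the average, harmonicity gives $\sum_{i\notin x}H^{(r)}_{S\cup i}=-\sum_{i\in x\setminus S}H^{(r)}_{S\cup i}$ for $S\subseteq A$. So $\sum_{i\notin x}\partial_iH^{(r)}(A)$ equals a functional supported on subsets of $x$, of norm at most $\sqrt{rk}$. By (4), its absolute value is at most $C\sqrt r(\sqrt{a_r}+\varepsilon_r)k\tau$. Multiplying by $\Gamma\sqrt r/(n-k)$ and summing over $r$ gives $O(\tau k/n)=o(\tau)$. ∎

### A.4 Proof of Theorem 1

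Fix $x_0$ and $0<\delta<1$. Let $h$ be the power of two in $(\delta^4k/2,\delta^4k]$. Constants $C$ may depend on $B$ and $\Gamma$, and only $C_\delta$ depends on $\delta$.

**Each fresh item has a large score.** Consider a run with filters $\varphi^t$, endpoint $x$, and $m$ fresh moves. For each fresh $t$, choose $u^t\in\mathcal U_\delta$ within $\delta$ of $u(\varphi^t)$, and set
$$Z_t=Z_{i_t}^{u^t}(A_{t(h)}).$$
The entering item maximizes the score, so Lemma 2 gives $Y_{i_t}^{\varphi^t}(A_t)\ge(1-o(1))\tau$.

Sum this over fresh $t$ and apply Lemma 4 three times. Removing the error in (10) costs $Ck\tau\sum_rr\varepsilon_r=o(k\tau)$. Replacing $u(\varphi^t)$ by $u^t$ costs $C\sqrt\delta\,k\tau$, because their $r$th coordinates differ by at most $\min(\delta,Ce^{-cr})$. Replacing $A_t$ by $A_{t(h)}$ costs $C\delta k\tau$. Thus
$$\sum_{t\text{ fresh}}Z_t\ge m\tau-C\sqrt\delta\,k\tau. \tag{11}$$

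**There are few records.** The *record* of a run consists of its fresh items, the window and the vector $u^t$ of each, the sets $A_0,A_h,A_{2h},\dots$, and the endpoint $x$. The number of windows is bounded in terms of $B$ and $\delta$. Once the fresh items are chosen, all these sets lie among at most $(B+1)k$ known items. So the number of records with $m$ fresh items is at most
$$\binom nm e^{C_\delta k}\le\exp\big(m\tau^2/2+(C_\delta+1)k\big).$$

Fix a record that arises from some walk. Its variables $Z_t$ use disjoint entries of the arrays $J^{(r)}$, as in Lemma 4, so they are independent standard Gaussians. Write
$$g(x)=\sum_tc_tZ_t+c_\perp W,\qquad c_t=\operatorname{Cov}(g(x),Z_t),\qquad\sum_tc_t^2+c_\perp^2=1,$$
where $W$ is a standard Gaussian independent of the $Z_t$.

A standard Gaussian vector in $\mathbb R^{m+1}$ has norm above $\sqrt{m+1}+y$ with probability at most $e^{-y^2/2}$. Take $y^2=m\tau^2+2(C_\delta+2)k$ and a union bound over records and over $m\le Bk$. With high probability, every record satisfies
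$$\sum_tZ_t^2+W^2\le m\tau^2+o(k\tau^2). \tag{12}$$

**The record determines the final value.** Combining (11) and (12) gives
$$\sum_t(Z_t-\tau)^2+W^2\le C\sqrt\delta\,k\tau^2 .$$
By Cauchy–Schwarz,
$$\Big|g(x)-\tau\sum_tc_t\Big|\le C\delta^{1/4}\tau\sqrt k. \tag{13}$$

**Only older items contribute.** If $i_t\notin x$, then $c_t=0$. Otherwise put $b=|A_{t(h)}\cap x|$. Counting the entries shared by $g(x)$ and $Z_t$ gives
$$\sqrt k\,c_t=\sum_ru_r^t\sqrt{ra_r}\,\frac{\binom b{r-1}}{\binom{k-1}{r-1}}=\big\langle u(\varphi^t),w(b/k)\big\rangle+O(\delta+1/k),$$
since the ratio of binomial coefficients is $(b/k)^{r-1}+O(r^2/k)$.

Order the items of $x$ by first appearance. If $i_t$ is the $j$th, then $b<j$, because every item of $A_{t(h)}$ appeared before $i_t$. The function $M_\Phi$ is nonnegative, nondecreasing, and bounded, so
$$\frac1{\sqrt k}\sum_tc_t\le\frac1k\sum_{j=1}^kM_\Phi(j/k)+O(\delta+1/k)=\int_0^1M_\Phi(q)\,dq+O(\delta+1/k).$$
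Combine this with (9), (13), and Lemma 2(i), and let $\delta\to0$. This proves the first inequality. The second holds because $u(\varphi)$ is a unit vector and $|w(q)|$ is nondecreasing. ∎

### A.5 Proof of Theorem 2

Let $T_0=\lceil Bk\rceil$. For $t<T_0$, the filters $P^t$ have bounded gain, because $a_{\ell+1}$ and $\lambda_{\ell+1}^t$ are bounded below.

Suppose that phase $t$ starts at $y$ and ends at $y'$. Its first step reaches a value at least that of the best neighbor of $y$, and later steps cannot lower it. By (3),
$$P^tf(y')\ge P^{t+1}f(y)+(1-o(1))\,\tau s(P^t)/\sqrt k .$$
These inequalities telescope over $t=T_0-1,\dots,0$.

Since $|\lambda_r|\le1-1/k$ for $r\ge1$, Equation (9) gives $|P^{T_0}f-\bar f|\le Ce^{-B}\tau\sqrt k$ everywhere. Hence
$$Q(x)\ge\frac1k\sum_{t<T_0}s(P^t)-Ce^{-B}-o(1).$$
Finally, $k(1-\lambda_r)=(1+o(1))r$ uniformly in $r$, and the $a_r$ decay exponentially. Therefore
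$$\frac1k\sum_{t<T_0}s(P^t)=\int_0^B\Big(\sum_rra_re^{-2rv}\Big)^{1/2}dv+o(1)=\int_{e^{-B}}^1|w(q)|\,dq+o(1).$$
The last integral is at least $Q_*-Ce^{-B}$. ∎

### A.6 Proof of Corollary 1

For a single nonnegative filter, $\langle u(\varphi),w(q)\rangle$ is nonnegative and nondecreasing in $q$. Thus
$$\int_0^1M_{\{\varphi\}}(q)\,dq=\frac{\sum_ra_r\varphi_r}{s(\varphi)}. \tag{14}$$

**Part (i).** If $t=o(k)$, then $|u(P^t)-u(I)|\to0$. Apply Theorem 1 and (14) with $\varphi=I$.

**Part (ii).** Cauchy–Schwarz bounds (14) by $(\sum_ra_r/r)^{1/2}$. For attainment, take $\varphi_0=0$ and $\varphi_r=1/(k(1-\lambda_r))=(1+o(1))/r$. This filter has bounded gain, $s(\varphi)^2=\sum_ra_r/r+o(1)$, and $(I-P)\varphi f=(f-\bar f)/k$.

Stop the search when no move gains more than $\delta\tau/\sqrt k$. By (9), this happens within $O(k/\delta)$ moves. At the final point, (3) gives
$$\frac{f(x)-\bar f}k=\varphi f(x)-P\varphi f(x)\ge\big(s(\varphi)-\delta-o(1)\big)\frac\tau{\sqrt k}.$$
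Lemma 2(i) completes the argument.

**Part (iii).** Let $\epsilon>0$ be small, and suppose that $q\in[1/2,1]$ has $M_\Phi(q)\ge|w(q)|-\epsilon$. Then some $\varphi\in\Phi$ and $q'\le q$ satisfy $\langle u(\varphi),w(q')\rangle\ge|w(q)|-\epsilon$.

The derivative of $|w|$ is bounded below on $[1/4,1]$, so $q-q'\le C\epsilon$. Also, $u(\varphi)$ is within $C\sqrt\epsilon$ of $w(q')/|w(q')|$. Coordinates $\ell+1$ and $\ell+2$ of this unit vector are bounded below, and their ratio is proportional to $q'$. Hence $\varphi$ determines $q$ up to $C\sqrt\epsilon$.

With $m$ filters, the set of such $q$ has measure at most $Cm\sqrt\epsilon$. For $\epsilon=c/m^2$, this is at most $1/4$. Therefore $\int_0^1M_\Phi\le Q_*-\epsilon/4$, and Theorem 1 applies. ∎
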